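# Best-in-Class Label Tree Classifiers: A Sharp Threshold for Sublinear Prediction with Black-Box Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

A label tree can serve as an index over the $m$ classifiers of binary relevance (BR), so that few of them are called at test time. We ask how close a reduction to binary classification can come to the best index that a given class of node classifiers allows. We fix BR and a complete binary tree. The benchmark is the smallest expected number of true positives lost by an index that may open $w\log_2 m$ nodes.

For black-box reductions with polynomially many queries to a binary learning oracle, we find an exact threshold $\alpha^*(w)$, which grows like $\log_2 w$. Every approximation factor above it is attainable, up to an arbitrarily small additive error, with $m^{1-\Omega(1)}$ classifier calls. Every factor below it requires $\Omega(m)$ calls. For fixed $w\ge2$, polylogarithmically many calls are possible exactly when the factor is $\Omega(\log m/\log\log m)$. The upper bounds need no realizability or weak-learning assumption.

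## 1. Introduction

Tagging, retrieval and advertising systems select a few labels out of a very large set. Binary relevance (BR) handles such problems with one classifier per label, but it must evaluate all $m$ of them on each instance.

Jasinska and Dembczyński (2015) proposed two consistent remedies, probabilistic trees and BR-trees. A BR-tree keeps the BR classifiers in its leaves and learns internal classifiers that decide which subtrees to enter. They bound its regret by the regret of BR plus the false negatives of the internal nodes. This leaves open how small the false negatives can be made at a given prediction cost. With a restricted class of node classifiers the question does not split over nodes, because an instance wrongly admitted by one node can still be stopped by its descendants.

We study this question for arbitrary black-box reductions to binary classification. The comparison is with the jointly best node classifiers that open at most $w$ nodes per level on average. There are three results.

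* A new reduction, *voted BR-trees*, loses at most $\alpha$ times as many true positives, up to a small additive term. For $\alpha>2$ it makes $m^{\log_2\rho}$ calls, times a factor polynomial in $\alpha$, $w$, $\log m$ and the inverse additive error. For integer $\alpha$, the number $\rho$ solves $1+\rho+\dots+\rho^{\alpha-2}=(\alpha-1)w$.
* For reductions with polynomially many oracle queries, the point where this exponent reaches 1 is optimal. Elsewhere the exponent is optimal up to replacing $w$ by $w/1.07$.
* One base classifier per node is not enough. For $w\ge4$, such reductions to ordinary BR-trees can need polynomially many calls even when a lossless index exists. Voted BR-trees then need polylogarithmically many.

Most earlier guarantees for label trees compare node classifiers with the true conditional probabilities (Wydmuch et al., 2018; Jasinska-Kobus et al., 2020). So does the prediction cost bound of Busa-Fekete et al. (2019), while Zhuo et al. (2020) study Bayes optimality under beam search. Choromanska and Langford (2015) and Daumé et al. (2017) rely on weak-learning assumptions. Mao et al. (2024) prove class-dependent multi-label bounds that do not concern the number of calls. Label filters (Niculescu-Mizil and Abbasnejad, 2017) are another kind of index over fixed classifiers.

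The closest idea is the joint convex relaxation of Bengio et al. (2010), which charges an example once for the worst node on its path. Our training objective extends that idea to searches with several open branches. We optimize it by playing multiplicative weights against best responses (Freund and Schapire, 1999). Our counting argument uses entropy in the manner of Shearer's lemma (Chung et al., 1986). The lower bounds hide a planted solution from an oracle, as do those of Vondrák (2013) and Hazan and Koren (2016).

Sections 2 and 3 give the model and the benchmark. Section 4 presents voted BR-trees, Section 5 the lower bounds, and Section 6 the conclusions. Proofs are in the appendices.

## 2. Problem statement

Examples $(x,y)$, with $y\in\{0,1\}^m$, are drawn from a distribution $P$. Let $s=\mathbb E\|y\|_1$. We use the Hamming risk without the factor $1/m$:
$$L_H(\hat y)=\mathbb E\|\hat y(x)-y\|_1 .$$
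A BR classifier $b=(b_1,\dots,b_m)$ is given and stays fixed. We call $(x,i)$ a *true positive* if $y_i=b_i(x)=1$.

Let $\mathcal H$ be a class of functions from instances to $\{0,1\}$. An *oracle query* specifies binary targets and nonnegative weights for the training examples. The oracle returns a member of $\mathcal H$ with minimum weighted error, breaking ties by an arbitrary fixed order.

A *black-box reduction* sees the training labels and may query the oracle adaptively. It learns about instances only by evaluating BR classifiers and classifiers returned by the oracle. The predictor it outputs has the same restriction, and each evaluation on a test instance is one *call*. All other computation is free, and the predictor need not be a tree.

## 3. Label Tree Classifiers

Let $m=2^k$, and let $T$ be a given complete binary tree with the labels in its leaves. Its internal nodes form the set $N$ and lie on levels $1,\dots,k$. For a node $a$, let $\mathrm{Path}(a)$ be the set of internal nodes on the path from the root to $a$, including $a$ if it is internal.

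A BR-tree places a classifier $h_n$ in each $n\in N$. An internal node $a$ is *open* for $x$ if $h_n(x)=1$ for all $n\in\mathrm{Path}(a)$. The search evaluates the root and both children of every open node. It predicts $b_i(x)$ in the leaves it reaches and 0 elsewhere.

Fix a width $w\ge1$. A true positive $(x,i)$ is *served* if all of $\mathrm{Path}(i)$ is open and at most $wk$ nodes are open in total. Our benchmark is
$$\mathrm{opt}_w=\inf_{h\in\mathcal H^N}\mathbb E\big[\text{number of true positives not served by }h\big].$$
For a tree that always respects the budget, this expectation is at most $m$ times the weighted false negatives of Jasinska and Dembczyński (2015).

We call a black-box reduction *$\alpha$-competitive* if, for all $P$, $b$, $\mathcal H$ and $\varepsilon>0$, the expected risk of its predictor is at most
$$L_H(b)+\alpha\,\mathrm{opt}_w+\varepsilon(1+s).$$
Its numbers of examples and queries must be polynomial in $m$, $1/\varepsilon$ and the VC dimension of $\mathcal H$.

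The original bottom-up training rule, with its default weights, is not competitive for any $\alpha$. Let $x$ be uniform on $\{0,1\}^k$, let its only label be the leaf with code $x$, and let $b$ be exact. Let $\mathcal H$ contain the constants, the bits and their negations. Then $\mathrm{opt}_1=0$. For $m>8$, however, the constant 0 has the smallest error in every node of level $k$, so all labels are lost.

Our results are expressed through one function. For $\alpha\ge2$ put
$$D=\alpha-1,\qquad J=\lceil D\rceil-1,\qquad W_\alpha(\rho)=\frac1D\int_0^D\rho^{\lfloor\xi\rfloor}\,d\xi .$$
For $\alpha>2$, let $\rho(\alpha,w)\ge1$ be the unique solution of $W_\alpha(\rho)=w$. Jensen's inequality gives $W_\alpha(\rho)\ge\rho^{(D-1)/2}$, so
$$\log_2\rho(\alpha,w)\le\frac{2\log_2w}{\alpha-2}.\tag{1}$$

The value $W_\alpha(2)$ is continuous and strictly increasing in $\alpha\ge2$. Moreover, $DW_\alpha(2)=\max_{j\ge0}\{2^j(D-j+1)-1\}$, with $j$ ranging over integers. Hence $\rho(\alpha,w)<2$ exactly when $\alpha$ exceeds
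$$\alpha^*(w)=1+\min_{j:\,2^j>w}\frac{(j-1)2^j+1}{2^j-w}.$$
For example, $\alpha^*(1)=2$, $\alpha^*(2)=3.5$ and $\alpha^*(10)\approx6.86$. For large $w$, we have $\alpha^*(w)=\log_2w+\log_2\log_2w+O(1)$.

## 4. Voted BR-trees

A voted BR-tree (VT) is trained in $R$ rounds, each of which adds one classifier to every internal node. For a true positive $(x,i)$, the target in node $n$ is always $z_n(i)=[\![n\in\mathrm{Path}(i)]\!]$. Only the weights change between rounds.

The pair $(x,i)$ is used in the set $N(i)$ of internal nodes within distance $J$ of $\mathrm{Path}(i)$. It does not need correct decisions in all of them, and a *plan* records which decisions it relies on. There are two kinds of plan $\sigma$:

* A set $U$, closed under taking parents, with $\mathrm{Path}(i)\subseteq U\subseteq N(i)$ and $|U|\le wk$. Its boundary $\partial U$ consists of the nodes of $N(i)\setminus U$ whose parent is in $U$. Its *demand* is $\mathrm{dem}(U)=\mathrm{Path}(i)\cup\partial U$.
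* The plan $\bot$, which gives the pair up and has empty demand.

Each pair keeps a probability vector $p_r$ on $N(i)\cup\{0\}$, where 0 is a dummy entry. In round $r$ it chooses
$$\sigma_r\in\arg\min_\sigma\ [\![\sigma=\bot]\!]+D\,p_r(\mathrm{dem}(\sigma)).\tag{2}$$
Once the classifiers $h_{n,r}$ are trained, its shortfalls are
$$e_r(n)=[\![n\in\mathrm{dem}(\sigma_r)]\!]-[\![h_{n,r}(x)=z_n(i)]\!],\qquad e_r(0)=0.\tag{3}$$

**Algorithm 1** Learning of a voted BR-tree

```
μ = sqrt(2 ln(m) / R)
for each true positive (x,i): p_1 = uniform on N(i) ∪ {0}
for r = 1,...,R do
  for each internal node n do
    train h_{n,r} on the true positives (x,i) with n in N(i),
      using target z_n(i) and weight p_r(n)
  for each true positive (x,i) do
    compute σ_r by (2) and e_r by (3)
    set p_{r+1}(n) proportional to p_r(n) exp(μ e_r(n))
```

Problem (2) is a knapsack problem on a tree, and dynamic programming solves it in time polynomial in $|N(i)|\le\min\{m,k2^J\}$. For constant $\alpha$, each positive label therefore produces $O(\log m)$ binary examples per round. Finding the true positives of an example takes $\|y\|_1$ calls to BR.

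At test time, node $n$ uses the vote
$$f_n(x)=\Big[\!\!\Big[\tfrac1R\textstyle\sum_r h_{n,r}(x)\ge1-\tfrac1\alpha\Big]\!\!\Big].$$
These votes may open too many nodes, so the search abandons paths that have many open nodes nearby. For an open node $a$, define
$$\mathrm{crowd}(a)=\sum_v\Big(1-\frac{\mathrm{dist}(v,\mathrm{Path}(a))}{D}\Big)_+ .$$
The sum runs over the nodes $v\notin\mathrm{Path}(a)$ that are open under the votes and are no deeper than $a$. The crowd cannot decrease along a downward path.

**Algorithm 2** Prediction with a voted BR-tree

```
ŷ = 0; put the root on a stack
while the stack is not empty do
  pop a
  if a is a leaf then ŷ_a = b_a(x)
  else if f_a(x) = 1 and crowd(a) ≤ (w-1)k then push both children of a
return ŷ
```

Any sequence of classifiers determines the vectors $p_r$ for every pair $(x,i)$, inside or outside the training set. We can thus define the induced weighted errors
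$$\mathrm{err}_{n,r}(h)=\mathbb E\sum_{i:\ y_i=b_i(x)=1,\ n\in N(i)}p_r(n\mid x,i)\,[\![h(x)\ne z_n(i)]\!]$$
and the binary regret relative to the class,
$$\mathrm{reg}_{\rm bin}=\frac1R\sum_{r=1}^R\sum_{n\in N}\Big(\mathrm{err}_{n,r}(h_{n,r})-\inf_{h\in\mathcal H}\mathrm{err}_{n,r}(h)\Big).$$
In each round, the expected weight of all binary problems together is at most $s$.

**Theorem 4.1.** *Let $\alpha>2$ and $w\ge1$. For any $P$, $b$, $\mathcal H$ and any classifiers $h_{n,r}$,*
$$L_H(\mathrm{VT})\le L_H(b)+\alpha\,\mathrm{opt}_w+\alpha(\alpha-1)\left(\mathrm{reg}_{\rm bin}+s\sqrt{\frac{2\ln m}{R}}\right).$$
*On every instance, prediction takes $O\big(R\,\alpha^2w^2k^3\,m^{\log_2\rho(\alpha,w)}\big)$ calls.*

Subtracting the Bayes risk from both sides gives a regret bound. It charges the base learner only for falling behind the best member of $\mathcal H$, and its multipliers do not depend on the depth of the tree.

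**Corollary 4.2.** *For $2<\alpha\le k+2$, Algorithm 1 with an exact oracle and $R=\lceil2\alpha^4\varepsilon^{-2}\ln m\rceil$ is $\alpha$-competitive.*

If $\mathrm{opt}_w=0$, we may take $\alpha=k+2$. By (1), VT then matches BR up to $\varepsilon(1+s)$ with a number of calls polynomial in $w$, $\log m$ and $1/\varepsilon$.

## 5. Lower Bounds

An oracle judges one classifier at a time. Yet a tree can work well even when each of its classifiers, taken alone, is independent of the label. We hide such classifiers among many others with the same individual behavior. Below, $\mathcal H$ consists of $(m-1)K$ binary coordinates, each instance has exactly one label, and $b$ makes no errors.

**Theorem 5.1.** *Let $\alpha\ge2$, $w\ge1$, $K\ge1$ and $\beta,\gamma\in(0,1]$. For every black-box reduction with at most $Q$ queries, there is a distribution on which its expected risk is at least*
$$\beta\Big(1-\frac{mQ}K\Big)-\frac{2C+1}{m^\gamma},$$
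*where $C$ is its expected number of calls. For this distribution:*

1. *If $\gamma J\le\lfloor\log_2w\rfloor$, then $\mathrm{opt}_w\le\beta/\alpha$.*
2. *If $\gamma=1$ and $W_\alpha(2)<w$, or if $1.062\,W_\alpha(2^\gamma)<w$, then $\mathrm{opt}_w\le\beta(1/\alpha+O(1/k))$. The hidden constant depends only on $\alpha$, $w$ and $\gamma$.*

The parameter $\beta$ shows that the obstacle remains when the best index loses very few labels. The next theorem concerns one hard decision per node, the format of BR-trees and of Homer (Tsoumakas et al., 2008).

**Theorem 5.2.** *Let $w\ge4$ and $d=\lfloor\log_2w\rfloor+1$. Suppose a black-box reduction makes at most $Q$ queries and outputs an ordinary BR-tree with one returned classifier in each internal node. Then, on some distribution with $\mathrm{opt}_w=0$, its expected number of calls is at least*
$$(1-mQ/K)\,m^{1+\log_2(1-1/d)}.$$

This exponent exceeds $0.41$ for $w=4$ and tends to 1 as $w$ grows.

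Theorems 4.1 and 5.1 combine into our main result. Its lower bounds concern the expected number of calls on the worst distribution, for a small enough constant $\varepsilon$.

**Theorem 5.3.** *Fix $w\ge1$ and consider $\alpha$-competitive black-box reductions.*

1. *For fixed $\alpha>\alpha^*(w)$, it suffices to make $m^{\log_2\rho(\alpha,w)}\,\mathrm{poly}(\log m,1/\varepsilon)$ calls, and this exponent is below 1. For fixed $\alpha<\alpha^*(w)$, it is necessary to make $\Omega(m)$ calls.*
2. *For fixed $\alpha>2$ and $w>1.07$, it is necessary to make $\Omega(m^\gamma)$ calls, where $\gamma=\min\{1,\log_2\rho(\alpha,w/1.07)\}$.*
3. *For $w\ge2$ and $\alpha=\alpha(m)\ge1$, a bound of $\mathrm{poly}(\log m,1/\varepsilon)$ calls is attainable if and only if $\alpha=\Omega(\log m/\log\log m)$.*

## 6. Conclusions

For an index over BR on a given complete binary tree, we located the approximation factor at which black-box reductions begin to allow sublinear prediction. Voted BR-trees attain every larger factor, and they also attain the optimal order of the factor for polylogarithmic prediction.

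The benchmark counts lost true positives and gives no credit for removing false positives of BR. The lower bounds do not cover methods that inspect the features or the parameters of the base classifiers. The case $\alpha=\alpha^*(w)$, the remaining factor 1.07 and the practical performance of the method are open.

## A. Proofs for Section 4

Put $B=(w-1)k$ and $\rho=\rho(\alpha,w)$. For $\xi$ uniform on $[0,D)$, let $\omega_j=\Pr(\lfloor\xi\rfloor=j)$. Then, for integers $d\ge0$,
$$W_\alpha(t)=\sum_{j=0}^J\omega_jt^j,\qquad\sum_{j\ge d}\omega_j=(1-d/D)_+ .\tag{4}$$
Since $J<D$, a node at distance between 1 and $J-1$ contributes at least $1/D$ to a crowd.

**Lemma A.1.** *For every $x$, each level contains at most $(1+DB)\rho^k$ open nodes with crowd at most $B$.*

*Proof.* Let $A$ be the set of such nodes on level $t$, assumed nonempty, and draw $a$ uniformly from $A$. Let $a_\ell$ be its ancestor on level $\ell\le t$, taking the root when $\ell\le1$. The entropy $H_\ell$ of $a_\ell$ is nondecreasing in $\ell$, is zero for $\ell\le1$, and satisfies $H_t=\ln|A|$.

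Let $\nu_{\ell,j}$ count the open nodes on level $\ell$ in the subtree of $a_{\ell-j}$. These are exactly the open nodes of that level within distance $j$ of $\mathrm{Path}(a)$. Given $a_{\ell-j}$, the node $a_\ell$ has at most $\nu_{\ell,j}$ possible values, so
$$H_\ell-H_{\ell-j}\le\mathbb E\ln\nu_{\ell,j}.\tag{5}$$

Set $\nu_{\ell,j}=1$ for $t<\ell\le k$. By (4),
$$\sum_{j=0}^J\omega_j\,\frac1k\sum_{\ell=1}^k\nu_{\ell,j}=1+\frac{\mathrm{crowd}(a)}k\le w.$$
For $0\le j\le J$, Jensen's inequality, (5) and telescoping give
$$\mathbb E\,\frac1k\sum_{\ell=1}^k\nu_{\ell,j}\ \ge\ \exp\Big(\frac1k\sum_{\ell=t-j+1}^tH_\ell\Big)\ \ge\ \exp\big(jH_{t-J+1}/k\big).$$
Therefore $W_\alpha(e^{H_{t-J+1}/k})\le w$, which means $H_{t-J+1}\le k\ln\rho$.

Finally, the crowd bound gives $\nu_{t,J-1}\le1+DB$. By (5), $H_t\le H_{t-J+1}+\ln(1+DB)$. ∎

For a pair $(x,i)$, let $\lambda$ be the fraction of rounds with $\sigma_r=\bot$, and define
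$$e=\max_{n\in N(i)\cup\{0\}}\frac1R\sum_re_r(n)\ge0,\qquad\Phi(x,i)=\lambda+De.$$

**Lemma A.2.** *If $\Phi(x,i)\le1/\alpha$, then Algorithm 2 reaches leaf $i$.*

*Proof.* Write $g_n=\frac1R\sum_rh_{n,r}(x)$. A node $n\in\mathrm{Path}(i)$ is demanded whenever the plan is not $\bot$, so $1-\lambda-g_n\le e$. As $D\ge1$, this gives $g_n\ge1-\Phi\ge1-1/\alpha$. The whole path is therefore open.

Now let $n\in N(i)\setminus\mathrm{Path}(i)$ be open. The fraction of rounds in which $n$ lies on the boundary of the plan is at most $1-g_n+e\le1/\alpha+e$. On the other hand,
$$1-\lambda\ge1-1/\alpha+De=D(1/\alpha+e).$$
Let $U$ be the plan of a uniformly random round among those with $\sigma_r\ne\bot$. The last two bounds give $\Pr(n\in\partial U)\le1/D$.

Take an open node $v$ at distance $d$ from the path, where $1\le d\le J$. The $d$ nodes leading from the path to $v$, including $v$, are open and belong to $N(i)$. If $v\notin U$, one of them lies in $\partial U$. Hence $\Pr(v\in U)\ge1-d/D$.

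Summing over $v$ shows that the parent of leaf $i$ has crowd at most $\mathbb E|U|-k\le B$. Its ancestors have no larger crowd, so none of them is abandoned. ∎

**Proof of Theorem 4.1.** Let $\mathrm{lost}$ be the expected number of true positives that Algorithm 2 does not reach. The search can only change a prediction of BR from 1 to 0, so $L_H(\mathrm{VT})\le L_H(b)+\mathrm{lost}$. Below, sums over $i$ run over the true positives of an example. Since $\Phi\ge0$, Lemma A.2 gives
$$\mathrm{lost}\le\alpha\,\mathbb E\sum_i\Phi(x,i).\tag{6}$$

Fix a pair. The shortfalls lie in $[-1,1]$, so Hoeffding's lemma gives
$$\ln\sum_np_r(n)\exp(\mu e_r(n))\le\mu\langle p_r,e_r\rangle+\mu^2/2.$$
Summed over $r$, the left side telescopes to at least $\mu Re-\ln m$, because $p_1$ is uniform on at most $m$ entries. With our choice of $\mu$,
$$\Phi(x,i)\le\frac1R\sum_r\Big([\![\sigma_r=\bot]\!]+D\langle p_r,e_r\rangle\Big)+D\sqrt{\frac{2\ln m}R}.\tag{7}$$

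Fix any $h^*\in\mathcal H^N$. If $h^*$ serves $(x,i)$, let $\sigma^*$ be its set of open nodes intersected with $N(i)$. Otherwise let $\sigma^*=\bot$. In both cases $\sigma^*$ is a plan, and $h_n^*(x)=z_n(i)$ for all $n\in\mathrm{dem}(\sigma^*)$. By (2),
$$[\![\sigma_r=\bot]\!]+Dp_r(\mathrm{dem}(\sigma_r))\le[\![\sigma^*=\bot]\!]+D\sum_{n\in N(i)}p_r(n)[\![h^*_n(x)=z_n(i)]\!].$$
Subtract $D\sum_{n\in N(i)}p_r(n)[\![h_{n,r}(x)=z_n(i)]\!]$ from both sides, sum over $i$ and take expectations:
$$\mathbb E\sum_i\Big([\![\sigma_r=\bot]\!]+D\langle p_r,e_r\rangle\Big)\le\mathbb E\sum_i[\![\sigma^*=\bot]\!]+D\sum_n\big(\mathrm{err}_{n,r}(h_{n,r})-\mathrm{err}_{n,r}(h^*_n)\big).$$
Average over $r$, apply (6) and (7), and take the infimum over $h^*$. This yields
$$\mathrm{lost}\le\alpha\,\mathrm{opt}_w+\alpha D\Big(\mathrm{reg}_{\rm bin}+s\sqrt{2\ln m/R}\Big),\tag{8}$$
which proves the risk bound.

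It remains to count calls. By Lemma A.1, the search expands at most $k(1+DB)\rho^k\le Dwk^2\rho^k$ nodes. It pops only the root and the children of expanded nodes.

To test whether $\mathrm{crowd}(a)\le B$, explore the relevant open nodes outward from $\mathrm{Path}(a)$ up to distance $J$, and stop as soon as the sum exceeds $B$. This finds at most $DB+1$ open nodes off the path at distance at most $J-1$. Every vote evaluated belongs to a child of one of them or of a path node. A test thus needs $O(Dwk)$ votes, each costing $R$ calls. Since $\rho^k=m^{\log_2\rho}$, the bound follows. ∎

**Proof of Corollary 4.2.** Apply (8) to the empirical distribution of $t$ examples, for which $\mathrm{reg}_{\rm bin}=0$. The empirical value of $s$ has mean $s$, and the empirical value of $\mathrm{opt}_w$ has mean at most $\mathrm{opt}_w$. So the empirical value of $\mathrm{lost}$ has mean at most $\alpha\,\mathrm{opt}_w+\varepsilon s$.

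The number of labels lost on an example lies in $[0,m]$ and is determined by the outputs of fewer than $mR$ members of $\mathcal H$. If $\mathcal H$ has VC dimension $v$, Sauer's lemma allows at most $(t+1)^{vmR}$ loss patterns on the sample. Symmetrization and Massart's finite-class lemma bound the expected uniform deviation by $O\big(m\sqrt{vmR\ln(t+1)/t}\big)$. This is at most $\varepsilon$ for polynomial $t$. The number of queries is at most $mR$. ∎

## B. Proofs for Section 5

**Planting.** Let $G$ be a random tag that determines a single label $i$, and let $Z=(Z_n)_{n\in N}$ be random bits, jointly distributed with $G$. For $a\in\{1,\dots,K\}^N$, define a distribution $P_a$ as follows.

An instance has a coordinate $x_0=i$ and bits $x_{n,c}$ for $n\in N$ and $c\le K$. The *planted* bits are $x_{n,a_n}=Z_n$. Given $G$, all other bits are independent of each other and of $Z$, and $x_{n,c}$ has the conditional law of $Z_n$. The class $\mathcal H$ consists of the functions $x\mapsto x_{n,c}$, ordered lexicographically, and $b_j(x)=[\![x_0=j]\!]$.

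**Lemma B.1.** *For every black-box reduction with at most $Q$ queries, there is an $a$ such that, under $P_a$, the oracle returns a planted classifier with probability at most $mQ/K$.*

*Proof.* Draw $a$ uniformly. For each node $n$, consider an auxiliary run, with the same sample and random choices, in which the oracle may not return the planted classifiers of nodes other than $n$. Stop this run after $Q$ queries.

Given the tags, the $K$ bits of node $n$ are independent and identically distributed, whatever $a_n$ is. They are also independent of the unplanted bits of the other nodes. The auxiliary run is therefore independent of $a_n$, and it returns $(n,a_n)$ with probability at most $Q/K$.

Suppose the first planted classifier returned in the true run belongs to node $n$. The true run then agrees with the auxiliary run for $n$ up to and including that query. A union bound over $n$ and averaging over $a$ finish the proof. ∎

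**Staggered rejections.** Let $S$ be a subtree containing the root, let $i$ be a label in $S$, and let $D\ge1$. The *staggered pattern* sets $Z_n=1$ on $\mathrm{Path}(i)$ and $Z_n=0$ outside $S$. Each branch of $S$ leaving the path draws an independent $\xi$, uniform on $[0,D)$. A node of that branch at distance $j$ from the path gets $Z_n=0$ exactly when $[j-1,j)$ meets $\xi+D\mathbb Z$.

Each such node rejects with probability $1/D$, and it is open exactly when $\xi\ge j$. In particular, all open nodes lie within distance $\lceil D\rceil-1$ of the path.

**Proof of Theorem 5.1.** Build $S$ downward from the root. A node on level $\ell$ keeps both children if $\lceil\gamma\ell\rceil>\lceil\gamma(\ell-1)\rceil$, and only its left child otherwise. Then $S$ has $M=2^{\lceil\gamma k\rceil}\ge m^\gamma$ leaves.

The tag consists of a type and a label $i$.

* With probability $1-\beta$ the example is *easy*. The label is uniform over all leaves, and $Z_n=z_n(i)$.
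* With probability $\beta$ the example is *hard*. The label is uniform over the leaves of $S$. With probability $1-1/\alpha$, the bits $Z$ follow the staggered pattern. Otherwise $Z_n=1$ exactly for $n\in S\setminus\mathrm{Path}(i)$.

On a hard example, a node on the path rejects with probability $1/\alpha$. Any other node of $S$ rejects with probability $(1-1/\alpha)/D=1/\alpha$. Nodes outside $S$ always reject. None of these probabilities depends on $i$, so on hard examples the unplanted bits are jointly independent of the label.

*The risk of the reduction.* Choose $a$ by Lemma B.1, and fix a training outcome in which no planted classifier was returned. Take a hard test example and condition on its unplanted bits and on the predictor's random choices. Its label is still uniform over $M$ candidates.

Consider the execution in which every BR call answers 0, and let $q$ be the number of distinct candidates it queries. The actual execution makes at least $j$ calls if the label is the $j$-th of these candidates, and at least $q$ calls if it is none of them. Its mean number of calls is thus at least $q/2$.

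The prediction is the same for all $M-q$ unqueried candidates. If there are at least two of them, any fixed prediction has average Hamming loss at least 1 over them. The mean loss is therefore at least $1-(q+1)/M$ in every case.

Averaging over test examples, a predictor with $C'$ expected calls has risk at least $\beta-(2C'+1)/M$. Averaging over training outcomes gives the stated bound.

*The benchmark.* The planted tree serves every easy example. It also serves every hard example with a staggered pattern that opens at most $wk$ nodes. It remains to bound the probability of exceeding this budget.

The number of nodes of $S$ on level $\ell$ within distance $j$ of the path is at most $2^{\kappa_{\ell,j}}$, where
$$\kappa_{\ell,j}=\lceil\gamma(\ell-1)\rceil-\lceil\gamma(\ell-1-j)\rceil\in\{\lfloor\gamma j\rfloor,\lceil\gamma j\rceil\}.$$
In case 1, each level has at most $2^{\lceil\gamma J\rceil}\le w$ open nodes. The budget is never exceeded, so $\mathrm{opt}_w\le\beta/\alpha$.

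In case 2, (4) bounds the expected number of open nodes by $\sum_j\omega_j\sum_\ell2^{\kappa_{\ell,j}}$. For $\gamma=1$ this equals $kW_\alpha(2)$.

For general $\gamma$, telescoping gives $\frac1k\sum_\ell\kappa_{\ell,j}\le\gamma j+j/k$. Write $\gamma j=u+\theta$, with $u$ an integer and $\theta\in[0,1)$. Since $\kappa_{\ell,j}\in\{u,u+1\}$, we have $2^{\kappa_{\ell,j}}=2^u(1+\kappa_{\ell,j}-u)$. Hence
$$\frac1k\sum_\ell2^{\kappa_{\ell,j}}\le2^u(1+\theta+j/k)\le1.062\cdot2^{\gamma j}+O(1/k),$$
where we used $(1+\theta)2^{-\theta}\le2/(\mathrm e\ln2)<1.062$.

Under either hypothesis of case 2, the expected number of open nodes is thus at most $w'k+O(1)$ for some constant $w'<w$. Given the label, this number is $k$ plus at most $k$ independent branch contributions, each at most $2^J$. By Chebyshev's inequality, it exceeds $wk$ with probability $O(1/k)$. ∎

**Proof of Theorem 5.2.** Let the tag be a uniform label, and let $Z$ be the staggered pattern on the whole tree with $D=d$. The path is always open, and each level has at most $2^{d-1}\le w$ open nodes. Thus $\mathrm{opt}_w=0$.

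Choose $a$ by Lemma B.1, and suppose no planted classifier is returned. Given the label, distinct returned classifiers are independent, and each outputs 1 with probability at least $1-1/d$. Every node on level $k$ is therefore open with probability at least $(1-1/d)^k$. The expected number of leaves called is at least $m(1-1/d)^k=m^{1+\log_2(1-1/d)}$. ∎

**Proof of Theorem 5.3.** The upper bound in part 1 follows from Theorem 4.1, Corollary 4.2 and the definition of $\alpha^*(w)$. For the upper bound in part 3, run the algorithm with $\alpha_0=\min\{\alpha,k+2\}$. By (1), $\rho^k\le w^{2k/(\alpha_0-2)}$, which is polynomial in $k$ when $\alpha=\Omega(k/\log k)$.

For the lower bounds take $K=2^m$ and $\beta=1$. The VC dimension of $\mathcal H$ is at most $m+k$. For constant $\varepsilon$, the number $Q$ is therefore polynomial in $m$, and $mQ/K\to0$. Suppose Theorem 5.1 applies with a parameter $\alpha'>\alpha$ and an exponent $\gamma$. Since $s=1$, competitiveness forces
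$$\frac{2C+1}{m^\gamma}\ge1-\frac\alpha{\alpha'}-2\varepsilon-o(1).\tag{9}$$

In part 1 take $\gamma=1$. If $w=1$, use $\alpha'=2$, for which $J=0$ and case 1 applies. If $w>1$, choose $\max\{\alpha,2\}<\alpha'<\alpha^*(w)$. Then $W_{\alpha'}(2)<w$ and case 2 applies.

In part 2 we have $1.062\,W_\alpha(2^\gamma)<w$. By continuity, the same inequality holds for some $\alpha'>\alpha$. In both parts, (9) with small enough $\varepsilon$ gives $C=\Omega(m^\gamma)$.

In part 3 take $\alpha'=2\alpha$, $\gamma=1/(2\alpha)$ and $\varepsilon=1/16$. Case 1 applies because $\gamma(\lceil2\alpha\rceil-2)\le1\le\lfloor\log_2w\rfloor$. Now (9) gives $2C+1\ge(3/8-o(1))\,m^{1/(2\alpha)}$. A polylogarithmic $C$ therefore requires $\alpha=\Omega(\log m/\log\log m)$. ∎
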